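# Jamming and Exponential Lower Bounds for the Schultz–Meyer Shifted Barrier Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasibility phase of the Schultz–Meyer method for block angular optimization alternates trust region steps with shifts of a barrier. Its authors suggest that one step per shift may suffice. We show that no bounded number does. For any fixed parameters we construct strictly feasible two-commodity flow problems with $O(n)$ arcs, $O(n)$-bit data and zero cost. From a specified starting point, and with vertex solutions of the subproblems, the phase needs $2^{\Omega(n)}$ steps on these problems. It never stops unless it takes exponentially many steps per shift. We also prove upper bounds for searches that achieve sufficient decrease. Together, the results show that a preassigned schedule of steps guarantees finite feasibility exactly when its running averages are unbounded. For exact search without stored updates, the critical number of steps per shift on our networks is $\kappa^2$ up to logarithmic factors, where $1/\kappa$ is the relative margin of feasibility.

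## 1 Block Angular Feasibility

Consider the problem

$$\text{minimize } c(x)\quad\text{subject to}\quad x\in\mathcal B:=\mathcal B_1\times\cdots\times\mathcal B_K,\qquad Dx\le d.$$

Each block $\mathcal B_k=\{x_k\mid A_kx_k=b_k,\ \ell_k\le x_k\le u_k\}$ has finite bounds, $D$ has $J$ rows, and $c$ is convex with Lipschitz gradient. The problem is *strictly feasible* if $Dz<d$ for some $z\in\mathcal B$. Schultz and Meyer [6] look for such a point by means of the function

$$f(x)=c(x)-\tau\sum_{j=1}^J\ln s_j,\qquad s_j:=\theta_j-D_jx>0,$$

where $\theta\ge d$ is gradually lowered. We call $s_j$ the *slack* of row $j$.

### 1.1 Shifts and Steps

The parameters are $\tau,\Theta>0$, $\lambda,\mu\in(0,1)$, $\gamma\in(0,1]$, $\hat\delta\ge0$ and an integer $h\ge0$. We write $\Lambda:=-\ln(1-\lambda)$.

The feasibility phase may start at any $x^0\in\mathcal B$. It sets $\theta_j=d_j$ if $D_jx^0<d_j$, and $\theta_j=D_jx^0+\Theta$ otherwise. Iteration $i$ takes $r_i\ge1$ steps with $\theta$ fixed. If then $Dx<d$, the phase stops. Otherwise it makes the *shift*

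$$\theta_j\leftarrow\begin{cases}d_j&\text{if }D_jx<d_j,\\ \theta_j-\lambda s_j&\text{if }D_jx\ge d_j.\end{cases}\tag{1}$$

A *step* from $x$ first finds an *update* $\delta$ that solves

$$\text{minimize }\nabla f(x)\delta\quad\text{subject to}\quad x+\delta\in\mathcal B,\qquad D_{j\nu}\delta_\nu\le\max\{\hat\delta,\gamma s_j\}\ \ \forall j,\nu,\tag{2}$$

where $\nu$ ranges over the individual variables. This linear program separates by blocks. Our lower bounds assume that $\delta$ is a vertex solution, as a simplex code would return. Ties may be broken in any way.

A coordinator then chooses scalar weights of either sign and moves to

$$x_k'=x_k+\sum_{l=0}^h w_{kl}\,\delta_k^l,\qquad k=1,\dots,K.$$

Here $\delta^l$ is the update computed $l$ steps earlier, or zero if there is none. We require $x'\in\mathcal B$, $Dx'<\theta$, and

$$x_k+w_{kl}\delta_k^l\in\mathcal B_k\quad\text{for each }k,l.\tag{3}$$

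The case $h=0$ is the $K$-dimensional search of [6], and (3) is then automatic. The variant of [6] with one stored update has $h=1$. Its separate bounds on the weights imply (3).

We use two further conditions only where stated. A step achieves *sufficient decrease* if

$$f(x)-f(x')\ge\mu\Big[f(x)-\min_{0\le w\le1}f(x+w\delta)\Big],\tag{4}$$

which is condition (16) of [6]. It *does not overshoot* if

$$\nabla f(x')(x'-x)\le0.\tag{5}$$

Exact search satisfies both.

### 1.2 The Question and the Results

Theorem 4 of [6] says that the phase stops on every strictly feasible problem, provided each iteration ends within a fixed constant of the minimum of $f$. It does not bound the work. Section 2.3 of [6] raises the possibility that $r_i=1$ is enough.

For a strictly feasible problem, let $\sigma$ be the largest number such that some $z\in\mathcal B$ satisfies $Dz\le d-\sigma\mathbf 1$. Put

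$$W:=\max_j\sum_\nu|D_{j\nu}|(u_\nu-\ell_\nu),\qquad \kappa:=W/\sigma .$$

Section 2 constructs networks with $4n+5$ coupling rows and $\kappa$ of order $n2^n$, each with a starting point. Section 3 proves the lower bounds for these instances, and section 4 proves upper bounds for all problems. For fixed parameters the conclusions are as follows.

- On the networks, every choice of weights and of the $r_i$ needs $\Omega(2^n)$ steps. This includes the version of the method covered by Theorem 4 of [6].
- If the average number of steps per shift stays below a constant multiple of $2^n$, the phase *jams*: it runs forever and $f\to+\infty$. In [6] this is the behavior associated with problems that are not strictly feasible.
- For exact search with $h=0$, the critical number of steps per shift on the networks lies between $\Omega(\kappa^2/\log^3\kappa)$ and $O(\kappa^2\log^6\kappa)$.
- Under (4), a sequence $r_i$ fixed in advance works on all strictly feasible problems if and only if $(r_1+\dots+r_i)/i$ is unbounded.

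Zigzagging and jamming of feasible direction methods are classical (see Canon and Cullum [1] and Wolfe [8]). The closest example we know of an interior point method stalling at an infeasible point is that of Wächter and Biegler [7], which concerns Newton steps on a nonconvex problem. Our problems are linear. The lower bounds of Grigoriadis and Khachiyan [2] and Klein and Young [4] apply to broad classes of price-directive methods, but they are polynomial in the number of coupling rows. We know of no earlier superpolynomial lower bound, or example of nontermination, for the method of [6].

## 2 A Family of Two-Commodity Networks

In this section we build a network in which every rerouting almost preserves a weighted sum of the arc loads. The construction uses a chain of doublings. That two commodities can express such arithmetic goes back to Itai [3].

### 2.1 Pools, Switches and a Brake

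Fix $n\ge4$ and set

$$V:=\lceil\hat\delta+200n\Theta\rceil,\qquad U:=2^n(8n+12)V,\qquad m:=4n+3 .$$

There are $m$ *main arcs*, no two with a common endpoint. Each has a coupling row that limits the total flow of the two commodities, its *load*, to $2U-V$. They are divided into *pools* $P_0,\dots,P_n$, where $|P_0|=n+3$ and $|P_i|=3$ for $i\ge1$.

For each pool, commodity 1 has a source and a sink. It sends $|P_i|U$ units between them, using the arcs of the pool as parallel routes.

Commodity 2 has $n+1$ *switches*. Each switch sends $2U$ units from its own source to its own sink, divided between an old route and a new route. The routes pass in series through the following main arcs.

| switch | old route | new route |
|---|---|---|
| $1$ | three arcs of $P_0$ | two arcs of $P_1$ |
| $i=2,\dots,n$ | one arc of $P_{i-1}$, one of $P_0$ | two arcs of $P_i$ |
| $n+1$ | one arc of $P_n$ | one arc of $P_0$ |

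Every main arc is used exactly once in the table. All routes are completed by connecting arcs that are private to the commodity and occur in no coupling row.

Commodity 2 also has a *brake*. This is a separate pair of parallel arcs that together carry $2V$ units. Each of the two has a coupling row with capacity $3V$, which can never be violated.

Thus $J=m+2$. All variables have bounds $0$ and $2U$, and $c=0$. The starting point $x^0$ sends $U$ along every route of every pool and switch, and $V$ along each brake arc. Since $c=0$, it solves the relaxed problem of [6]. Every main arc starts with load $2U$ and slack $\Theta$.

### 2.2 A Nearly Conserved Quantity

Give a main arc $j$ the weight $\omega_j=1$ if $j\in P_0$, and $\omega_j=1+2^{-i}$ if $j\in P_i$ with $i\ge1$. Then $m\le\sum_j\omega_j\le m+3$.

For $x\in\mathcal B$, write the flows on the old and new routes of switch $i$ as $U-t_i$ and $U+t_i$. Write the load of main arc $j$ as $2U+e_j$. Commodity 1 cannot change the total load of a pool. The two routes of each switch have equal weight, except in switch $n+1$, where the new route is lighter by $2^{-n}$. Hence

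$$\sum_{j\in P_i}e_j=2t_i-t_{i+1}\quad(1\le i\le n),\qquad\quad \sum_j\omega_je_j=-2^{-n}t_{n+1}.\tag{6}$$

**LEMMA 1.** *The network is strictly feasible, with $V\le\sigma\le2V$ and $W=4U$. In particular $\kappa$ is of order $n2^n$.*

**Proof:** Take $t_i=2^{i-1}(8n+12)V-6V$, so that $0\le t_i\le U-6V$. Relative to $x^0$, the total flow of commodity 2 on $P_i$ changes by $2t_i-t_{i+1}=-6V$ for $i\ge1$. On $P_0$ it changes by

$$t_{n+1}-3t_1-\sum_{i=2}^nt_i=-2(n+3)V.$$

So the change is $-2V|P_i|$ in every pool.

On an arc where commodity 2 has flow $U\pm t_i$, give commodity 1 the flow $U-2V\mp t_i\in[0,2U]$. These flows sum to $|P|U$ on each pool $P$, and every main load is $2U-2V$. With the brake left as in $x^0$, this shows $\sigma\ge V$.

Conversely, (6) and $t_{n+1}\le U$ give $m(V+\sigma)\le(8n+12)V$, so $\sigma\le2V$. A main row has two variables of range $2U$, so $W=4U$. ∎

Call a point *overloaded* if every main load is at least its capacity $2U-V$. The phase cannot stop at such a point. We follow the weighted slack

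$$S:=\sum_{j\text{ main}}\omega_js_j,$$

whose initial value is $S_0\le(4n+6)\Theta$. A shift at an overloaded point multiplies every main slack, and hence $S$, by $1-\lambda$. It leaves the brake slacks unchanged.

**LEMMA 2.** *At an overloaded point of the run, the update $\delta$ transfers between the two routes*

*(i) at most $\max\{\hat\delta,\gamma S\}$ in each switch;*

*(ii) exactly $\hat\delta$, in one direction or the other, in each switch, if $\gamma S\le\hat\delta$;*

*(iii) at least $\gamma V$ in the brake.*

**Proof:** For commodity 2 the feasible set of (2) is a product of segments, one for each switch and one for the brake. A vertex selects an endpoint of each segment.

A transfer in a switch raises the flow on some main arc $j$, and $s_j\le S$. This gives (i).

Every main load lies between $2U-V$ and $\theta_j\le2U+\Theta$, so $|e_j|\le V$. By (6),

$$|t_{n+1}|\le2^n(4n+6)V=U/2,\qquad |t_i|\le(|t_{i+1}|+3V)/2\le U/2 .$$

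Every route of a switch therefore carries at least $U/2\ge\hat\delta$. If $\gamma S\le\hat\delta$, the trust bound on every main arc is $\hat\delta$. The segment of each switch is then $[-\hat\delta,\hat\delta]$, which gives (ii).

The gradient on a brake arc is $\tau/s_j$. So the update moves as much as it can from the more heavily loaded arc to the other. If the loads are equal, it does so in one of the two directions. The first arc carries at least $V$ and the second has slack at least $2V$. The transfer is thus at least $\min\{V,2\gamma V\}\ge\gamma V$. ∎

## 3 Lower Bounds

Section 3.1 shows that a step can change $S$ only by an exponentially small fraction. Section 3.2 compares this with the loss caused by the shifts.

### 3.1 The Effect of a Step

By (6), a step can raise $S$ appreciably only by making very large transfers that nearly double from each switch to the next. When the slacks are large, the brake limits the size of the transfers. When they are small, each update has the same magnitude in all switches, and a few such updates cannot be combined into a doubling pattern.

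Primes denote values after a step. Define the relative length of the step by

$$\chi:=\max_{1\le j\le J}\frac{|s_j'-s_j|}{\max\{s_j,s_j'\}}\le1 .$$

Let $L$ be the least positive integer with $2^L>(2L+1)^{h+1}$, and put

$$C:=\max\Big\{L2^{L-1},\ 2(h+1)\Big(\frac2{1-\lambda}\Big)^h\Big\}.$$

For fixed $\lambda$ we have $\log C=O((h+1)\log(h+2))$.

**LEMMA 3.** *Consider a step such that it and all earlier steps start at overloaded points. Let $\bar S=\max\{S,S'\}$.*

*(i) If $h=0$, then $|S'-S|\le3\cdot2^{-n}\chi\bar S$.*

*(ii) For any $h$, if $2^n\ge2C$, then $|S'-S|\le C2^{-n}\bar S$.*

**Proof:** Let $\Delta_i=t_i'-t_i$. By (6),

$$S'-S=2^{-n}\Delta_{n+1},\qquad 2\Delta_i-\Delta_{i+1}=\sum_{j\in P_i}(s_j-s_j')\quad(1\le i\le n).\tag{7}$$

So it suffices to bound $|\Delta_{n+1}|$.

(i) Let $w$ be the weight of commodity 2. If $\gamma S\le\hat\delta$, lemma 2(ii) gives $|\Delta_n|=|\Delta_{n+1}|$. Then

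$$|\Delta_{n+1}|\le|2\Delta_n-\Delta_{n+1}|\le\chi(S+S')\le2\chi\bar S.$$

Suppose instead that $\gamma S>\hat\delta$. The brake slacks never exceed $3V$, and they change by at least $|w|\gamma V$. Hence $|w|\gamma\le3\chi$, and lemma 2(i) gives $|\Delta_{n+1}|\le|w|\gamma S\le3\chi S$.

(ii) We use induction on the steps. Let $M$ be the largest value of $S$ at the points where the updates in use were computed. By induction each earlier step multiplied $S$ by at least $1/2$. At most one shift separates consecutive steps, so $M\le(2/(1-\lambda))^hS$.

Suppose that $\gamma M>\hat\delta$. The brake carries only $2V$ units. By (3) and lemma 2(iii), each update of commodity 2 therefore has a weight of absolute value at most $2/\gamma$. By lemma 2(i), each transfers at most $\gamma M$ in switch $n+1$. Hence $|\Delta_{n+1}|\le2(h+1)M\le CS$.

Suppose now that $\gamma M\le\hat\delta$. By lemma 2(ii), $\Delta_i=\hat\delta\,a_i\cdot w$, where $a_i\in\{-1,0,1\}^{h+1}$ and $w$ is the vector of weights of commodity 2. We apply the pigeonhole argument of Siegel's lemma to the last $L$ switches. There are enough switches because $2^n\ge2C$ implies $n\ge L$.

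The $2^L$ subsets of these switches give at most $(2L+1)^{h+1}<2^L$ different sums of the $a_i$. Two of the sums coincide, so there are $\alpha_i\in\{-1,0,1\}$, not all zero, with

$$\sum_{i=n+2-L}^{n+1}\alpha_i\Delta_i=0 .$$

The total slack of a pool lies in $[0,\bar S]$ both before and after the step. Thus (7) gives $|2\Delta_i-\Delta_{i+1}|\le\bar S$, and downward induction on $i$ gives $|\Delta_i-2^{i-n-1}\Delta_{n+1}|\le\bar S$. It follows that

$$\Big|\sum_i\alpha_i2^{i-n-1}\Big|\,|\Delta_{n+1}|\le L\bar S .$$

The first factor is a nonzero multiple of $2^{1-L}$, since distinct sets of powers of two have distinct sums. Hence $|\Delta_{n+1}|\le L2^{L-1}\bar S\le C\bar S$. ∎

We now define a number $N$ in three cases.

| case | hypothesis | $N$ |
|---|---|---|
| (A) | $h=0$ | $2^{n-2}$ |
| (B) | $h=0$, and all steps satisfy (5) | $4^n/(32m)$ |
| (C) | any $h$ with $2^n\ge2C$ | $2^n/(2C)$ |

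**LEMMA 4.** *Suppose the first $T$ steps start at overloaded points, and let $G$ be the sum of $\ln(S'/S)$ over these steps. In each of the three cases, $G\le\ln2+T/N$.*

**Proof:** If $S'-S\le y\bar S$ with $0\le y<1$, then $\ln(S'/S)\le y/(1-y)$. Case (C) now follows from lemma 3(ii). For $h=0$, lemma 3(i) and $n\ge4$ give

$$\ln(S'/S)\le4\cdot2^{-n}\chi,\tag{8}$$

which settles case (A).

In case (B) put $q_j=s_j/s_j'$. Since $c=0$, condition (5) reads $\sum_{j=1}^J(q_j-1)\le0$. Taylor's theorem gives $q-1-\ln q\ge(q-1)^2/(2\max\{1,q\}^2)$ for $q>0$. Therefore

$$\sum_{j=1}^J\ln\frac{s_j'}{s_j}\ \ge\ \sum_{j=1}^J(q_j-1-\ln q_j)\ \ge\ \frac{\chi^2}2 .\tag{9}$$

Consider the potential

$$\Psi:=m\ln\frac Sm-\sum_{j\text{ main}}\ln s_j+\sum_{j\text{ brake}}\ln\frac{2V}{s_j}.$$

The weights $\omega_j$ are at least 1 and the brake slacks sum to $4V$. So $\Psi\ge0$ by the inequality of arithmetic and geometric means. Initially $\Psi\le m\ln(1+3/m)\le3$. A shift at an overloaded point leaves $\Psi$ unchanged. By (9), a step raises it by at most $m\ln(S'/S)-\chi^2/2$. Summing over the $T$ steps gives $\sum\chi^2\le6+2mG$.

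Now (8) yields

$$G\le\sum\Big(\frac{\chi^2}{4m}+16m4^{-n}\Big)\le\frac3{2m}+\frac G2+16m4^{-n}T .$$

Thus $G\le3/m+T/N$, and $3/m<\ln2$. ∎

### 3.2 Slow Termination and Jamming

**THEOREM 5.** *Run the feasibility phase on the network of section 2 from $x^0$, with vertex solutions of (2). In each of the cases (A), (B) and (C), the following hold for every permitted choice of weights.*

*(i) However the $r_i$ are chosen, even adaptively, the phase takes more than $N$ steps.*

*(ii) If $r_1+\dots+r_i\le\lambda Ni/2$ for all $i$, the phase never stops. All $m$ main rows stay violated, their slacks tend to zero, and $f\to+\infty$.*

**Proof:** Call the $T$th step *early* if $T\le N(1+i\Lambda/2)$, where $i$ is the number of shifts before it. We claim that if the first $T$ steps are early, then the $T$th ends at an overloaded point with

$$S\le6S_0(1-\lambda)^{i/2}.\tag{10}$$

The point $x^0$ is overloaded. By induction on $T$, we may therefore assume that all $T$ steps start at overloaded points. Lemma 4 then gives

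$$S=S_0e^G(1-\lambda)^i\le2e\,S_0(1-\lambda)^{i/2},$$

which proves (10).

By (10) for the earlier steps, the shifts so far have lowered each main $\theta_j$ by at most

$$6\lambda S_0\sum_{l\ge0}(1-\lambda)^{l/2}=6S_0\big(1+\sqrt{1-\lambda}\big)\le12S_0 .$$

So each main load $\theta_j-s_j$ is at least $2U-18S_0$. Since $18S_0\le18(4n+6)\Theta<V$, every main row is violated. This proves the claim.

Every step with $T\le N$ is early, which gives (i). Under the hypothesis of (ii), a step preceded by $i$ shifts has

$$T\le\lambda N(i+1)/2\le N(1+i\Lambda/2).$$

So all steps are early, and (10) sends the main slacks to zero. The brake slacks are bounded, so $f\to+\infty$. ∎

For example, take $n=4$, $h=0$ and the value $\lambda=0.9$ used in [6]. Then $\lambda N/2=1.8$ in case (A). Hence one step per shift jams on a network with 21 coupling rows, whatever the accuracy of the search. Case (C) shows that for fixed $\lambda$ the bounds remain $2^{n-o(n)}$ when $h=o(n/\log n)$ updates are stored.

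## 4 Upper Bounds

In this section the problem is any strictly feasible one. We assume that $Dx^0<d$ fails, which implies $\kappa\ge1$. Fix $z\in\mathcal B$ with $Dz\le d-\sigma\mathbf 1$.

Let $p$ be the largest number of nonzeros in a row of $D$. Choose $\Gamma\ge0$ so that, for all $x,y\in\mathcal B$ and $w\in[0,1]$,

$$c(y)-c(x)\le\tau\Gamma,\qquad c(x+w(y-x))\le c(x)+w\nabla c(x)(y-x)+\tau\Gamma w^2 .$$

Define

$$Q:=\frac{pJ+\Gamma+1}\gamma,\qquad N^*:=\frac{16Q^5\kappa^2}\mu,\qquad I:=\frac{8Q}\lambda\ln\frac{W+\Theta}\sigma .$$

The *gap* at $x$ is $(f(x)-\min_{\mathcal B}f)/\tau$ for the current $\theta$. We shall use the inequality

$$\tau^{-1}\nabla f(x)(z-x)\le Q-\sum_j\frac{\theta_j-D_jz}{s_j}.\tag{11}$$

It follows from $\nabla c(x)(z-x)\le\tau\Gamma$ and $D_j(z-x)=s_j-(\theta_j-D_jz)$. Each numerator in (11) is at least $\sigma$.

### 4.1 Progress of Shifts and Steps

Call an iteration *centered* if its last step ends with gap at most 1. The first lemma adapts a standard estimate for methods of centers (see Renegar [5]).

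**LEMMA 6.** *At most $I$ centered iterations end in a shift.*

**Proof:** Let $x^*$ minimize $f$ on $\mathcal B$, with slacks $s^*$. The left side of (11) is nonnegative at $x^*$, so $s_j^*\ge(\theta_j-D_jz)/Q$.

By the convexity of $c$ and the optimality of $x^*$, the gap at $x$ is at least $\sum_j(q_j-1-\ln q_j)$, where $q_j=s_j/s_j^*$. A gap of at most 1 therefore forces $q_j\ge e^{-2}>1/8$. So the shift after a centered iteration multiplies $\theta_j-D_jz$ by at most $1-\lambda/(8Q)$ in every row with $D_jx\ge d_j$.

Once $\theta_j=d_j$, row $j$ is strictly satisfied from then on. Hence a row with $D_jx\ge d_j$ at some shift had this property at $x^0$ and at all earlier shifts. In that row $\theta_j-D_jz$ began at no more than $W+\Theta$ and is still at least $\sigma$. The bound follows. ∎

The next estimate is in the spirit of the analysis of Frank–Wolfe steps for logarithmic barriers (see Zhao and Freund [9]). We need it to hold with the trust region of (2), and uniformly as the slacks tend to zero.

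**LEMMA 7.** *A step that starts with gap greater than 1 and satisfies (4) reduces the gap by at least $1/N^*$.*

**Proof:** Put $\bar s=\sigma/(2Q)$ and $\hat s=\min\{\bar s,\min_js_j\}$. There is a point $y\in\mathcal B$ with

$$\tau^{-1}\nabla f(x)(y-x)\le-\bar s/\hat s .$$

If $\hat s=\bar s$, take $y$ to be a minimizer of $f$ and use convexity. Otherwise take $y=z$, for which (11) gives the bound $Q-\sigma/\hat s\le-\sigma/(2\hat s)\le-\bar s/\hat s$.

Let $\alpha=\min\{1,\max\{\hat\delta,\gamma\hat s\}/W\}$ and $\beta=\alpha W/\hat s$. Since $W\ge\sigma\ge\hat s$, we have $\beta\ge\gamma$, and so $Q\beta\ge1$. The vector $\alpha(y-x)$ is feasible in (2). Writing $g_j=D_j\delta/s_j$, we obtain

$$\tau^{-1}\nabla c(x)\delta+\sum_jg_j\le-\frac{\alpha\bar s}{\hat s}=-\frac\beta{2Q\kappa}.\tag{12}$$

Also $D_j\delta\le\min\{W,\,p\max\{\hat\delta,\gamma s_j\}\}$, so $g_j\le p\beta$.

Put $\tilde g_j=\max\{g_j,-Q\beta\}$, so that $|\tilde g_j|\le Q\beta$. Inequality (12) remains true with $\tilde g$ in place of $g$. Indeed, if any entry has changed, the left side is at most $\Gamma+pJ\beta-Q\beta\le-\beta$.

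For $0\le w\le1/(2Q\beta)$ we have

$$-\ln(1-wg_j)\le-\ln(1-w\tilde g_j)\le w\tilde g_j+w^2\tilde g_j^2 .$$

Hence

$$\frac{f(x+w\delta)-f(x)}\tau\le-\frac{w\beta}{2Q\kappa}+w^2(\Gamma+JQ^2\beta^2)\le-\frac{w\beta}{2Q\kappa}+w^2Q^3\beta^2 .$$

At $w=1/(4Q^4\beta\kappa)$ the right side equals $-1/(16Q^5\kappa^2)$. Now apply (4). ∎

### 4.2 Schedules That Guarantee Feasibility

A shift multiplies each slack by at least $1-\lambda$, except when it first sets $\theta_j$ to $d_j$. The exception occurs at most once for each row. Let $E$ be the initial gap plus the sum of $\ln(s_j^{\rm before}/s_j^{\rm after})$ over these exceptions. The number $E$ depends on the run, but it is always finite.

**THEOREM 8.** *Suppose the problem is strictly feasible and all steps satisfy (4). The phase stops if the prescribed numbers $r_i$ satisfy*

$$\limsup_{i\to\infty}\frac{r_1+\dots+r_i}i>J\Lambda N^* .$$

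*If $r_i=r:=\lceil2J\Lambda N^*\rceil$ for all $i$, it stops within $2N^*E+r(2I+1)$ steps.*

**Proof:** Suppose the first $i$ iterations end in shifts. A shift does not decrease $\min f$. So the initial gap and all increases of the gap due to these shifts total at most $E+J\Lambda i$.

No step increases the gap. In an iteration that is not centered, every step therefore starts with gap greater than 1. By lemma 7, such iterations contain at most $N^*(E+J\Lambda i)$ steps in all.

If the phase never stopped, lemma 6 would leave only finitely many other steps. The upper limit of the averages would then be at most $J\Lambda N^*$. This proves the first statement.

For the constant schedule we get $r(i-I)\le N^*E+ri/2$, so $ri\le2N^*E+2rI$. The final iteration adds $r$ steps. ∎

**COROLLARY 9.** *Fix the parameters and a sequence $r_1,r_2,\dots$. Suppose the steps use vertex solutions and satisfy (4). The phase stops on every strictly feasible problem, from every $x^0\in\mathcal B$, if and only if*

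$$\sup_i\frac{r_1+\dots+r_i}i=\infty .$$

*The same equivalence holds within the class of two-commodity flow problems.*

**Proof:** If the averages are unbounded, theorem 8 applies to every problem. If they are bounded, apply theorem 5(ii) in case (C), with $n$ so large that $2^n\ge2C$ and $\lambda N/2$ exceeds their supremum. ∎

**COROLLARY 10.** *Fix the parameters with $h=0$. Use vertex solutions, exact search and $r$ steps per shift on the networks of section 2, starting from $x^0$. There are constants $c_1,c_2>0$ such that the phase jams if $r\le c_1\kappa^2/\ln^3\kappa$, and stops if $r\ge c_2\kappa^2\ln^6\kappa$.*

**Proof:** By lemma 1, $\kappa$ is of order $n2^n$. So the number $N$ of case (B) is of order $\kappa^2/\ln^3\kappa$. Here $p=2$ and we may take $\Gamma=0$, so $J$ and $Q$ are $O(\ln\kappa)$. Apply theorems 5 and 8. ∎

### 4.3 Keeping All Updates

The exponential behavior disappears if the coordinator is given a much larger search space.

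**THEOREM 11.** *Drop condition (3), and let each step minimize $f$ exactly over all points of $\mathcal B$ that differ from $x$, in each block, by a linear combination of all updates of that block so far. With two steps per shift, the phase stops on a strictly feasible problem within $I+\dim\mathcal B+1$ iterations.*

**Proof:** The space of search directions can grow at most $\dim\mathcal B$ times. Consider an iteration whose second update $\delta$ does not enlarge it. The point $x$ reached by the first step is optimal over that space, so $\nabla f(x)\delta\ge0$. All trust bounds in (2) are positive. Hence no direction into $\mathcal B$ is a descent direction, and $x$ minimizes $f$ on $\mathcal B$. The iteration is therefore centered, and lemma 6 completes the proof. ∎

For fixed parameters this is $O(n^2)$ steps on the networks of section 2. However, the coordination problem may now grow to the dimension of the original problem.

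## 5 Summary and Conclusions

The accuracy hypothesis in the finite feasibility theorem of [6] cannot be replaced by any bounded number of steps per shift. Under sufficient decrease it can be replaced by any schedule with unbounded running averages, and by no other schedule fixed in advance. Even when the phase does stop, it may need exponentially many steps on a two-commodity network. For exact search without stored updates, the critical number of steps per shift on our networks is $\kappa^2$ up to logarithmic factors.

The lower bounds have two limitations. The starting point solves the relaxed problem, but it is not a vertex of $\mathcal B$. Also, the results for stored updates use the separate bounds (3). We do not know whether a bounded number of stored updates can prevent jamming, for suitable parameters, when their weights are constrained only jointly.
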